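# A Short Proof of Ross's Theorem on Antithetic Random Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract** Ross proved that two Schur convex (or two Schur concave) functions have nonpositive covariance when one is evaluated at a uniform random permutation and the other at its reversal or its complement. We give a self-contained proof that uses no induction, conditioning, or earlier correlation inequality: a counterexample of least norm would be made smaller by averaging it over one adjacent interchange.

## 1 Introduction

When a simulation calls for a random ordering, each generated ordering can be used twice: once as it stands, and once with its positions or its ranks reversed. This is at least as accurate as using two independent orderings exactly when the two outputs have nonpositive covariance. The main theorem of Ross [7, Theorem 2] guarantees this for Schur functions of a uniform random permutation. His proof is by induction on the length of the permutation. It conditions on the first entry and shows that three conditional expectations are monotone. It then combines the conditional covariance formula with Chebyshev's inequality for monotone functions of one variable.

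The theorem also follows from the fact that functions increasing in the Bruhat order are nonnegatively correlated under the uniform distribution. Lacoin [4, Proposition 3.5] proved this by coupling two card shuffling chains and letting them approach equilibrium. Johnson, Leader and Long [2, Theorem 1] gave two proofs for events, the simplest earlier proofs we know. The first slices the events by the position of the largest entry, shows that the slices are increasing and nested, and applies induction and Chebyshev's inequality. The second encodes permutations as points of a product of chains, compares the two orders, and invokes the FKG inequality.

In Section 2 we prove this fact, and with it Ross's theorem, by one averaging of a function's values in pairs. The length of the permutation stays fixed, and there are no slices, encodings, or Markov chains. Only two things are taken as known: a nonempty closed subset of Euclidean space has a point nearest the origin, and a list can be sorted by adjacent interchanges.

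The averaging step is not new. Its monotonicity properties appear in [4, Lemma A.2], where they are used to adapt the censoring inequality of Peres and Winkler [6]. Kalai, Keller and Mossel [3, Lemma 1.9] obtain Harris's inequality on the discrete cube from the related fact that noise decreases correlation. Extremal choices have also been used for other correlation inequalities, for instance by Lieb and Sahi [5]. Our contribution is the observation that, for a counterexample of least norm, a single averaging step finishes the proof.

Sections 3 and 4 briefly treat the other two results of [7], on random subsets and on partially monotone functions.

## 2 Random Permutations

Fix numbers $v_1<\cdots<v_n$, and let $x$ and $y$ denote permutations of them. Following [7], $y$ *majorizes* $x$ if $y_1+\cdots+y_k\ge x_1+\cdots+x_k$ for every $k$. A real function $h$ is *Schur convex* if $h(y)\ge h(x)$ for all such $x$ and $y$, and *Schur concave* if $-h$ is Schur convex.

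Let $\mathbf V=(v_{I_1},\ldots,v_{I_n})$ be uniformly distributed over the $n!$ permutations. Its reversal and its complement are

$$\mathbf V_1=(v_{I_n},\ldots,v_{I_1}),\qquad \mathbf V_2=(v_{n+1-I_1},\ldots,v_{n+1-I_n}).$$

**Theorem 1** (Ross). Let $g$ and $h$ be two Schur convex functions, or two Schur concave functions. Then

$$\mathrm{Cov}(g(\mathbf V),\,h(\mathbf V_i))\le 0,\qquad i=1,2.$$

Write $x\to y$ if $y$ results from interchanging two values $a<b$ such that $a$ precedes $b$ in $x$. The two values need not be adjacent. Call a function $f$ *increasing* if $f(x)\le f(y)$ whenever $x\to y$, and *decreasing* if $-f$ is increasing. The arrows generate the Bruhat order, so the next lemma is the correlation inequality mentioned in the introduction.

**Lemma 1.** If $g$ is increasing and $f$ is decreasing, then $\mathrm{Cov}(g(\mathbf V),f(\mathbf V))\le0$.

**Proof of Lemma 1.** Unmarked sums run over all permutations. Subtract a constant from $g$ so that $\sum g=0$. If the lemma fails for this $g$, then by scaling the closed set

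$$C=\Big\{f\in\mathbb R^{n!}:\ f\text{ is decreasing and }\sum gf\ge1\Big\}$$

is nonempty. Choose $f\in C$ minimizing $\sum f^2$.

Because $\sum g=0$, the function $f$ is not constant, so some adjacent interchange changes one of its values. Say this interchange is of positions $k$ and $k+1$. For every $x$, let $x'$ be $x$ with the entries in these two positions interchanged, and put

$$\bar f(x)=\frac{f(x)+f(x')}{2}.$$

Then $\bar f$ is decreasing. Indeed, let $x\to y$ interchange the values $a<b$. If $y=x'$, then $\bar f(x)=\bar f(y)$. Otherwise $a$ still precedes $b$ in $x'$, so $x'\to y'$ as well, and $\bar f(x)\ge\bar f(y)$.

Now split the permutations into pairs $\{x,x'\}$, each labeled so that $x\to x'$. This gives

$$\sum g\bar f-\sum gf=\frac12\sum_{\text{pairs}}\big(g(x')-g(x)\big)\big(f(x)-f(x')\big)\ge0,$$

$$\sum f^2-\sum\bar f^{\,2}=\frac12\sum_{\text{pairs}}\big(f(x)-f(x')\big)^2>0.$$

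Thus $\bar f$ lies in $C$ and has a smaller sum of squares than $f$, a contradiction. QED

**Proof of Theorem 1.** Negating both functions if necessary, suppose that they are Schur convex. A step $x\to y$ moves the larger of two values to the earlier position, so $y$ majorizes $x$. Hence $g$ and $h$ are increasing.

Write $\mathbf V_i=T_i\mathbf V$, where $T_1$ reverses the positions and $T_2$ replaces each $v_j$ by $v_{n+1-j}$. Each map turns two entries in increasing order into two entries in decreasing order, so $x\to y$ implies $T_iy\to T_ix$. Therefore $f(x)=h(T_ix)$ is decreasing, and Lemma 1 gives the result. QED

**Remark:** The Schur property served only to show that $g$ and $h$ are increasing. The conclusion therefore holds for any two increasing, or any two decreasing, functions. This weaker hypothesis does not depend on the spacing of the $v_j$.

## 3 Random Subsets

A function $g$ on the $k$-element subsets of $\{1,\ldots,n\}$ is *increasing* if replacing a member of a subset by a larger nonmember never lowers $g$. It is *decreasing* if $-g$ is increasing. For $mk\le n$, draw $k$-element subsets $R_1,\ldots,R_m$ in turn, each uniformly from the elements not yet used. The following is Theorem 3 of [7]. It is closely related to the negative association of sampling without replacement [1].

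**Theorem 2** (Ross). If $g$ is increasing or decreasing, then $\mathrm{Cov}(g(R_i),g(R_j))\le0$ for $i\ne j$.

**Proof:** We may suppose that $g$ is increasing. Take $(v_1,\ldots,v_n)=(1,\ldots,n)$ and set

$$G(x)=g(\{x_1,\ldots,x_k\}),\qquad F(x)=g(\{x_{n-k+1},\ldots,x_n\}).$$

A step $x\to y$ can change the first set only by raising one member, and the second only by lowering one. So $G$ is increasing and $F$ is decreasing, and Lemma 1 gives $\mathrm{Cov}(G(\mathbf V),F(\mathbf V))\le0$. Since $2k\le n$, the first $k$ and last $k$ entries of $\mathbf V$ form a uniformly distributed ordered pair of disjoint $k$-element sets. So does $(R_i,R_j)$, and the result follows. QED

**Remark:** The proof in [7] treats $G$ as a Schur function, which it need not be. Let $n=4$, $k=2$ and $g(A)=\min A$. Each of $(4,3,2,1)$, $(4,1,3,2)$, $(2,3,1,4)$ majorizes those listed after it, yet the values of $G$ are $3,1,2$. Using Lemma 1 avoids this difficulty.

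## 4 Partially Monotone Functions

Theorem 1 of [7] does not involve permutations, and nothing above depends on it. For completeness we reduce it to the classical antithetic inequality [8], which is also taken as known in [7]. That inequality states that

$$\mathrm{Cov}(H(\mathbf U),\,H(\mathbf 1-\mathbf U))\le0 \tag{1}$$

when $\mathbf U$ is uniform on $(0,1)^r$ and $H$ is square integrable and monotone in each coordinate, with a fixed direction for each.

**Theorem 3** (Ross). Let $h$ be square integrable on $(0,1)^n$ and monotone, in the same sense, in each of its first $r$ coordinates. Let $\mathbf U,\mathbf W,\mathbf W'$ be independent, with $\mathbf U$ uniform on $(0,1)^r$ and $\mathbf W,\mathbf W'$ uniform on $(0,1)^{n-r}$. Then

$$\mathrm{Cov}(h(\mathbf U,\mathbf W),\,h(\mathbf 1-\mathbf U,\mathbf W'))\le0.$$

**Proof:** The function $H(u)=E[h(u,\mathbf W)]$ is square integrable and monotone in each coordinate. Given $\mathbf U$, the two estimators are independent, with means $H(\mathbf U)$ and $H(\mathbf 1-\mathbf U)$. Their covariance therefore equals the left side of (1). QED
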